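# The Memory Cost of Online Kernel Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of random-feature Gaussian processes (GPs) adapt their kernel online at a fixed cost per sample, but only within a dictionary chosen in advance. This paper determines what a predictor with $M$ bits of memory can achieve with no dictionary. It must predict an arbitrary bounded time series of length $T$, and compete with every stationary kernel of effective dimension at most $k$. Up to factors $T^{\varepsilon}$ in regret and memory, the minimax regret for $M\ge k$ is $k\sqrt{T/M}$ for randomized predictors and $kT/M$ for deterministic ones. When $M$ is a small fraction of $k$, regret can be linear even for a known kernel. The optimal randomized predictor runs in polynomial time. It keeps redrawing Fourier features in proportion to their energy in the data, and retains them through a tournament.

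**Index terms:** Gaussian processes, kernel adaptation, online prediction, random features, memory-regret tradeoffs

## 1 Introduction

A GP predicts well only if its kernel suits the data, and in a stream the kernel must be chosen while predictions are being made. Lu, Karanikolas and Giannakis [1] address this with the incremental ensemble GP (IE-GP). It runs one random-feature learner for each kernel in a dictionary, and combines them by Bayesian model averaging. Its state does not grow with time, and its regret is measured against the best kernel of the dictionary.

This guarantee leaves open how good that kernel is. The advice in [1] is to make the dictionary as large as resources permit, which raises a more basic question. Given a memory budget, how well can any method adapt to the best of *all* stationary kernels?

We answer this question for time series. Against all stationary kernels of effective dimension at most $k$, the minimax regret is as follows, up to factors $T^\varepsilon$ in regret and memory for any fixed $\varepsilon>0$.

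| Memory in bits | Randomized predictors | Deterministic predictors |
|---|---|---|
| $M\le k/20$ | $T$ | $T$ |
| $k\le M\ll T$ | $k\sqrt{T/M}$ | $kT/M$ |

Memory close to the effective dimension thus suffices for sublinear regret with no knowledge of the kernel. Randomization is essential for this. Matching the regret of a GP that knows the kernel takes memory nearly linear in $T$.

### 1.1 Related works

**Online kernel adaptation.** The regret of a GP with a known kernel is a log-determinant [2]. Ensembles extend such guarantees to finite dictionaries [1], [4], and are surveyed in [3]. The features in [5] adapt to the data, but the regret analysis there covers only fixed features.

**Unknown spectral structure.** Meyer and Musco [6] bound the sample complexity of tuning spectral mixture kernels. Building on work of Juditsky and Nemirovski, Ostrovskii [7] gives near-optimal batch denoising of unknown linear recurrences. Neither work restricts memory. The predictor in [8] has few parameters, and its guarantee concerns sequences generated by a linear dynamical system.

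**Learning with bounded memory.** Memory lower bounds for finding a biased coordinate appear in [9], and for expert advice in [10]. Peng and Rubinstein [11] attain regret $\tilde O(\sqrt{nT/M})$ with $n$ experts by sampling and pruning a pool. Deterministic algorithms do worse [12]. Even one unknown frequency calls for at least of order $T$ experts, so a direct use of [11] gives no better than $T/\sqrt M$. We know of no earlier tight tradeoff for unknown kernels, even for a single spectral line.

**Borrowed tools.** The upper bounds use a determinantal identity [13], smooth overlapping windows [14], notch filters [15], CountSketch [16], precision sampling [17], sample-and-hold [18], and betting with almost no loss [19]. The randomized lower bound combines the argument of [9] with a direct sum as in [20].

### 1.2 Contributions

- **c1)** A randomized predictor attains the rate $k\sqrt{T/M}$ on every bounded sequence, without knowing $k$ (Theorem 1). No noise model is assumed, and the comparator's loss has leading constant one.
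- **c2)** A deterministic variant attains the rate $kT/M$ (Theorem 2).
- **c3)** Matching lower bounds hold for all predictors, whatever their running time (Theorem 3).

**Notation.** Fix $\varepsilon\in(0,1)$, let $D:=\lceil 8/\varepsilon\rceil$ and $\Lambda:=\lceil T^{1/D}\rceil$, and take $T$ large. We write $a\lesssim b$ if $a\le(\log T)^Cb$, where $C$ depends only on $\varepsilon$ and on $C_0$ below.

A quantity is *negligible* if it can be made smaller than any fixed power of $1/T$ by enlarging the constants in our $\Theta(\log T)$ parameters. Polynomially many negligible errors and failure probabilities arise. Together they add less than one to the expected loss, so they are omitted from the inequalities.

## 2 Preliminaries and background

### 2.1 Regret against a kernel

The input at slot $t$ is the time $t$ itself, and the likelihood is Gaussian with unit variance. The predictor issues a density $q_t$ and then observes $y_t$. For a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H_\kappa$, define

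$$\mathcal R(\kappa):=-\sum_{t=1}^T\log q_t(y_t)-\min_{f\in\mathcal H_\kappa}\Big\{-\sum_{t=1}^T\log\mathcal N(y_t;f(t),1)+\tfrac12\|f\|_\kappa^2\Big\}.\tag{1}$$

With $\mathbf K$ the $T\times T$ kernel matrix, the minimum equals $\frac T2\log2\pi+\frac12\mathbf y^\top(\mathbf I+\mathbf K)^{-1}\mathbf y$. The effective dimension is

$$d(\kappa):=\operatorname{tr}\mathbf K(\mathbf I+\mathbf K)^{-1}.$$

The exact GP with kernel $\kappa$ has $\mathcal R(\kappa)=\frac12\log\det(\mathbf I+\mathbf K)\ge d(\kappa)/2$. We assume the following.

- **(as1)** $|y_t|\le B$ for all $t$, where $T$ and $B$ are known and $3\sqrt{\log T}\le B\le(\log T)^{C_0}$.
- **(as2)** $\kappa$ is a stationary kernel on $\mathbb Z$ with $\kappa(0)\le B^2$.

### 2.2 Predictors with bounded memory

A predictor has $M$ bits of memory if it carries a state in $\{0,1\}^M$ between slots. The density $q_t$ is a function of $t$ and the state. The next state is a measurable function of $t$, the state and $y_t$.

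A randomized predictor also uses a random seed, and $\mathbf y$ is fixed before the seed is drawn. Our upper bounds count all stored random bits, while our lower bounds allow the seed to be stored for free.

## 3 Online prediction with changing features

Internal sequences are complex, and a prediction error $e$ costs $\rho(e):=\min\{|e|^2,4B^2\}$. For a sequence $x$ of length at most $N$, the energy in *bin* $j\in\mathbb Z_N$ is

$$E_j^N(x):=\frac1N\Big|\sum_tx_te^{-2\pi\mathrm ijt/N}\Big|^2,\qquad\sum_jE^N_j(x)=\|x\|^2 .$$

### 3.1 Tapered blocks

Let $m=\Theta(\log T)$, and let $h$ be the distribution function of the mean of $m+1$ independent uniform variables on $[0,1]$. Take increasing knots $a_i$ whose adjacent gaps differ by a factor of at most two. The window $w_i$ is zero outside $(a_{i-1},a_{i+1})$, and equals

$$\sin\Big(\frac\pi2h\Big(\frac{t-a_{i-1}}{a_i-a_{i-1}}\Big)\Big)\ \text{ on }[a_{i-1},a_i],\qquad\cos\Big(\frac\pi2h\Big(\frac{t-a_i}{a_{i+1}-a_i}\Big)\Big)\ \text{ on }[a_i,a_{i+1}].$$

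Then $\sum_iw_i^2=1$, and windows of equal parity do not overlap.

*Block* $i$ of $x$ is $w_ix$, viewed as a sequence of length $b=\lceil a_{i+1}-a_{i-1}\rceil$. Its *tile energies* are $E_{ij}:=E_j^{4b}(w_ix)$. Predictions $\hat u^{(i)}$ of the blocks are combined as $\hat x_t=\sum_iw_i(t)\hat u^{(i)}_t$. By Cauchy–Schwarz,

$$\rho(x_t-\hat x_t)\le\sum_{i:\,w_i(t)\neq0}\rho\big(w_i(t)x_t-\hat u^{(i)}_t\big).\tag{2}$$

### 3.2 Removing a set of frequencies

Let $u$ be a block of length $b$, and let $H\subset\mathbb Z_{4b}$ be known before it starts. Put $\delta=C_1\log T/b$ and $\zeta_j=e^{2\pi\mathrm ij/4b}$. To *notch* $H$, pad $u$ with zeros and apply the causal filter

$$F(z)=\prod_{j\in H}\frac{1-\zeta_jz}{1-e^{-2\delta}\zeta_jz},$$

where $z$ is the unit delay. The first $2b$ outputs $v$ are passed to another predictor.

Since $F(0)=1$, the difference $v_t-u_t$ depends only on the past. A prediction of $v_t$ therefore gives a prediction of $u_t$ with the same error. Padded slots at the end matter only for the analysis and need not be processed. If $|H|\delta>1$, we predict zero instead.

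The *price* of a notch is $c:=8B^2\delta b\lesssim1$.

### 3.3 Drawing frequencies by their energy

Fix a scale $J\ge\Lambda^2$. Each tile receives a uniform variable $U_{ij}\in[0,1]$. These are independent across blocks and $q$-wise independent within a block, with $q=\Theta(\log T)$. Tile $(i,j)$ is *drawn* if $E_{ij}\ge JU_{ij}$.

A small sketch of the unfiltered block *reports* a list of bins when the block ends. The list contains every drawn bin, together with an estimate of its energy (Lemma 4).

### 3.4 The block predictor

The predictor $\mathcal A(n,P)$ handles sequences of length $n$ and energy at most $P$, where $P\ge1$. If $n\le\Lambda$, it predicts zero. Otherwise it extends its input by zeros, places knots at the multiples of $\lceil n/\Lambda\rceil$, and keeps the windows that meet $[1,n]$.

It draws a *patience* $\varpi\in\{0,\dots,L-1\}$ with $\Pr(\varpi\le r)=2^{r-L+1}$, where $L=\Theta(\log T)$. It then treats the even and the odd blocks separately, as follows.

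**Prediction.** At the start of a block, notch each monitored bin whose count is at least $\varpi$. Pass the result to a fresh copy of $\mathcal A(2b,9P)$.

**Correction.** Compute the tile energy of each monitored bin. Call the tile *hot* if this value is at least $4c\Lambda$, and in that case add one to the bin's count. At the end of the block, start monitoring each newly reported bin with count zero.

Lengths shrink by a factor of at least $\Lambda/8$ per level. For $n\le3T$ the recursion thus has depth at most $D$.

### 3.5 The tournament and the ensemble

Set $J=\max\{\Lambda^2,\lceil\sqrt{T/M}\rceil\}$ and $\Delta=(T+1)/J$. Place knots at $\Delta,2\Delta,\dots,(J-1)\Delta$, and at distances $\Delta/2,\Delta/4,\dots$ from both ends of $(0,T+1)$. Keep the windows whose open support contains an integer.

At most $J$ of these are *regular*, with common length $b=\lceil2\Delta\rceil$. Each of the other $O(\log T)$ blocks is passed to $\mathcal A$ with no notch. All blocks have energy at most $P=B^2b$.

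Treat each parity class of regular blocks separately. Arrange its blocks as the leaves of a tree whose nodes of height $h=0,\dots,D$ are consecutive runs of $\Lambda^h$ blocks. The last run may be shorter. When a node ends, it receives a table of at most $n_{\rm t}$ scored bins.

**Prediction.** At the start of block $i$, notch the set $H_i$ of bins in the current tables. Pass the result to a fresh copy of $\mathcal A(2b,9P)$.

**Correction.** At the end of block $i$:

1. Add $E_{ij}$ to the score of each current entry for bin $j$.
2. Give the leaf the $n_{\rm t}$ reported bins with the largest estimated energies, which become their scores.
3. For each higher node that has just ended, replace its children's tables by their union. Keep the larger score of a repeated bin, and then keep the $n_{\rm t}$ best entries.

The final prediction $\hat y_t$ is the real part of the combined block predictions, clipped to $[-B,B]$. One copy of this learner is run for each $k=1,2,4,\dots,2^{\lceil\log_2M\rceil}$, with a capacity $n_{\rm t}\lesssim k$ fixed in the proofs. Their densities $\mathcal N(\cdot\,;\hat y_t,1)$ are combined by Bayesian model averaging, as in IE-GP.

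## 4 Regret analysis

The first lemma replaces a kernel by a few sinusoids.

**Lemma 1.** *Under (as1)–(as2), suppose $d(\kappa)\le k$. Then some combination $g$ of at most $k_0=O(k+\log T)$ sequences $e^{\mathrm i\omega t}$, with coefficients of size $T^{O(1)}$, satisfies $\|\mathbf y-g\|^2\le\mathbf y^\top(\mathbf I+\mathbf K)^{-1}\mathbf y+2$.*

**Proof:** See Sec. 7.1.

Losses will be expressed through energy clipped at a random level:

$$\psi_{\lambda,R}(E):=\mathbb E\min\{E,\tau\},\qquad\tau\sim\mathrm{Unif}[\lambda,\lambda+R],\qquad R\ge\max\{\lambda,J\}.$$

This function is concave, nondecreasing and 1-Lipschitz. It equals $E$ on $[0,\lambda]$ and never exceeds $2R$. Direct integration gives

$$E-\psi_{\lambda,R}(E)\le\frac{E^2}{2R},\qquad E-\psi_{\lambda,R}(E)\ge\frac E8\min\Big\{1,\frac ER\Big\}\ \text{ for }E\ge2\lambda.\tag{3}$$

Say that $\mathcal A(n,P)$ *has profile* $\psi$ if its expected $\rho$-loss on every admissible input $x$ is at most $\sum_j\psi(E_j^{2n}(x))$.

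**Lemma 2.** *For each $\omega$ and $b$ there is a set of at most $Q\lesssim1$ bins with the following property. For every window $w$ used above with block length $b$, the energy $E_j^{4b}(we^{\mathrm i\omega t})$ is negligible outside this set.*

**Lemma 3.** *Suppose $\mathcal A(2b,9P)$ has profile $\psi=\psi_{\lambda,R}$. On a block $u$ of energy at most $P$, notching $H$ gives expected loss at most $\sum_{j\notin H}\psi(E_j^{4b}(u))+c|H|$.*

**Lemma 4.** *For a block of energy at most $P$, a sketch of $\lesssim1+P/J$ bits reports $\lesssim1+P/J$ bins. Except with negligible probability, every drawn bin is reported, every reported bin has $E_{ij}\ge JU_{ij}/2$, and the reported energies are correct within a factor of two.*

**Proofs:** See Sec. 7.2.

The next lemma follows one bin through time. Part (a) bounds what is missed. Part (b) shows that even a bin that is rarely drawn yields a saving on average.

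**Lemma 5.** *Fix a bin and a run of blocks, with deterministic tile energies $E_i$ of sum $\bar E$. Declare a deterministic set of tiles, of total energy at most $\beta$, to be bad, and the others good. Suppose that from the first drawn good tile onward, the bin is notched in all good tiles but at most $\ell\ge1$. Let $Y$ be the sum of $\psi_{\lambda,R}(E_i)$ over the tiles not notched. Then*

*(a) $\mathbb EY\le\beta+J+2\ell R$;*

*(b) if $\bar E\ge\max\{2\beta,8\ell\lambda\}$, then $\mathbb EY\le\bar E-\dfrac{\bar E}{128\ell^2}\min\{1,\bar E/R\}$.*

**Proof:** See Sec. 7.3.

**Lemma 6.** *There are $\lambda\lesssim\Lambda^2$ and $R\lesssim J$ such that $\mathcal A(n,P)$ has profile $\psi_{\lambda,R}$ for all $n\le3T$ and $P\le T^2$. It uses $\lesssim\Lambda(1+P/J)$ bits.*

**Proof:** See Sec. 7.4.

An arbitrary sequence can push the comparator's frequencies out of the tables by making other frequencies look better. The next lemma shows that the savings on those other frequencies pay for the evictions. Here $\psi$ is the profile from Lemma 6.

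**Lemma 7.** *For each $s\ge1$ there is a capacity $n_{\rm t}\lesssim s$ such that, in each parity class and for every set $S$ of at most $s$ bins,*

$$\mathbb E\sum_i\Big[\sum_{j\notin H_i}\psi(E_{ij})+c|H_i|\Big]-\sum_i\sum_{j\notin S}E_{ij}\ \lesssim\ sJ\Lambda^2 .$$

**Proof:** See Sec. 7.5.

**Theorem 1.** *Let $1\le M\le T$. The predictor of Sec. 3.5 uses $O(T^\varepsilon M)$ bits and $O(T^\varepsilon\sqrt{TM})$ arithmetic operations per slot. Under (as1)–(as2), for every sequence $\mathbf y$ and every kernel with $d(\kappa)\le M$,*

$$\mathbb E\,\mathcal R(\kappa)=O\Big(T^\varepsilon\,(1+d(\kappa))\sqrt{T/M}\Big).$$

**Theorem 2.** *Let $1\le M\le T$. There is a deterministic polynomial-time predictor with $\lesssim M$ bits such that, under (as1)–(as2), for every $\mathbf y$ and $\kappa$,*

$$\mathcal R(\kappa)=O\big(T^\varepsilon\,(1+d(\kappa))\,T/M\big).$$

**Proofs:** See Sec. 7.6.

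## 5 Limits of kernel adaptation

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for integers $k\ge2$ and large $T$, each statement below holds for some $\mathbf y$ and $\kappa$ that satisfy (as1)–(as2) and $d(\kappa)\le k$.*

*(a) If $k\le M\le c_0T$, any given randomized predictor with $M$ bits has $\mathbb E\,\mathcal R(\kappa)\ge c_0k\sqrt{T/M}$.*

*(b) If $k\le M\le c_0T$, any given deterministic predictor with $M$ bits has $\mathcal R(\kappa)\ge c_0kT/M$.*

*(c) If $20M\le k\le T/4$, any given randomized predictor with $M$ bits has $\mathbb E\,\mathcal R(\kappa)\ge c_0T$. Here $\kappa$ depends only on $k$.*

**Proof:** See Sec. 7.7.

**Remark 1.** Let $k=\lceil2T^\alpha\rceil$ and $M=\lceil T^\mu\rceil$ with $0\le\alpha<\mu<1$. Theorems 1–3 show that the minimax regret is $T^{\alpha+(1-\mu)/2+o(1)}$ with randomization, and $T^{\alpha+1-\mu+o(1)}$ without.

**Remark 2.** The guarantees in [1] hold for all sequences at once, with high probability over the features. Once its features are drawn, such a predictor is deterministic. By (b), no guarantee of this form can give sublinear regret against all stationary kernels with bounded memory, even for $k=2$.

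## 6 Conclusions

We determined the exponents of the tradeoff between memory and regret for adapting to an unknown stationary kernel. The lower bounds apply to any input model that allows equally spaced scalar inputs, while the upper bounds are proved only for such inputs. The hidden constants are large, and we make no empirical claims. Replacing $T^\varepsilon$ by logarithmic factors, and finding the tradeoff for scattered inputs, are not settled here.

## 7 Proofs

### 7.1 Proof of Lemma 1

By the theorems of Herglotz and Carathéodory, $\mathbf K=\sum_a\mu_a\mathbf e_a\mathbf e_a^*$ is a finite sum, with $\mathbf e_a=(e^{\mathrm i\omega_at})_{t\le T}$, $\mu_a>0$ and $\sum_a\mu_a\le B^2$. Put $V=\mathbf y^\top(\mathbf I+\mathbf K)^{-1}\mathbf y\le B^2T$ and $\eta=1/(B^4T)$.

Let $\Psi$ have columns $\sqrt{\mu_a}(\mathbf e_a,\sqrt\eta\,\boldsymbol\delta_a)$, where $\boldsymbol\delta_a$ is a coordinate vector. Put $\tilde{\mathbf y}=(\mathbf y,\mathbf 0)$ and $\Gamma=\Psi^*\Psi$. Draw a set $S$ of columns with probability $\det\Gamma_{SS}/\det(\mathbf I+\Gamma)$, and let $r_S$ be the distance from $\tilde{\mathbf y}$ to their span. Expansion in principal minors gives

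$$\det(\mathbf I+\Psi\Psi^*+\tilde{\mathbf y}\tilde{\mathbf y}^*)=\sum_S(1+r_S^2)\det\Gamma_{SS}.$$

By the matrix determinant lemma,

$$\mathbb Er_S^2=\tilde{\mathbf y}^*(\mathbf I+\Psi\Psi^*)^{-1}\tilde{\mathbf y}=\min_{\mathbf c}\big\{\|\tilde{\mathbf y}-\Psi\mathbf c\|^2+\|\mathbf c\|^2\big\}\le(1+\eta B^2)V\le V+1.$$

The added coordinates raise the eigenvalues of $\Gamma$ by at most $\eta B^2\le1$ in total. Therefore

$$\mathbb E2^{|S|}=\frac{\det(\mathbf I+2\Gamma)}{\det(\mathbf I+\Gamma)}\le\exp\operatorname{tr}\Gamma(\mathbf I+\Gamma)^{-1}\le e^{k+1}.$$

Hence $\Pr(|S|>k_0)\le1/(4B^2T)$ for some $k_0=O(k+\log T)$, and some $S$ with $|S|\le k_0$ has $r_S^2\le V+2$. Finally,

$$r_S^2=\min_{\boldsymbol\theta}\Big\{\Big\|\mathbf y-\sum_{a\in S}\theta_a\mathbf e_a\Big\|^2+\eta\|\boldsymbol\theta\|^2\Big\},$$

which bounds both the error and the coefficients. ∎

### 7.2 Proofs of Lemmas 2–4

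**Lemma 2.** The function $h$ is a step convolved with $m+1$ boxes. It is therefore $C^m$, with $|h^{(r)}|\le(2m+2)^r$ for $r\le m$. Every window used has support length at least $1/2$, so its two gaps are at least $b/6$. Faà di Bruno's formula, which has at most $m^m$ terms, gives $|w^{(m)}|\le(Cm^2/b)^m$. Summing by parts $m$ times,

$$|1-e^{-\mathrm i\theta}|^m\,\Big|\sum_tw(t)e^{-\mathrm i\theta t}\Big|\le(b+m)(Cm^2/b)^m .$$

The sum is at most $(b+m)2^{-m}$ when $\theta$ is at distance at least $\pi Cm^2/b$ from $2\pi\mathbb Z$. With $\theta=2\pi j/4b-\omega$, this leaves $O(m^2)$ bins. ∎

**Lemma 3.** The loss on the block never exceeds $4B^2b$, which settles the case $|H|\delta>1$. Suppose $|H|\delta\le1$.

Each factor of $F$ is analytic on $|z|\le e^\delta$ and has modulus $e^\delta$ on the boundary of that disk. Thus $|F|\le e^{|H|\delta}\le e$ there, and the $r$th coefficient of $F$ is at most $e^{1-r\delta}$ in modulus. So the output after slot $2b$ is negligible, and $\|v\|^2\le9P$. Moreover, $E_j^{4b}(v)$ is negligible for $j\in H$, and is at most $e^{2|H|\delta}E_j^{4b}(u)$ otherwise.

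Write $a=2|H|\delta$ and $X=\sum_{j\notin H}\psi(E_j^{4b}(u))$. By concavity of $\psi$, the expected loss is at most

$$\min\{e^aX,\,4B^2b\}\le e^{-a}\cdot e^aX+(1-e^{-a})\,4B^2b\le X+c|H|.\qquad∎$$

**Lemma 4.** Let $X_j\in[0,A]$ be $q$-wise independent, with means summing to at most $\mu$. When the $q$th power of their sum is expanded, each successive factor either repeats an earlier index or is independent of the earlier factors. Hence $\mathbb E(\sum_jX_j)^q\le(\mu+qA)^q$, and

$$\Pr\Big(\sum_jX_j>2(\mu+qA)\Big)\le2^{-q}.\tag{4}$$

We use the CountSketch guarantee [16]. For a vector $z$ of polynomial length, $O(W\log T)$ random linear measurements, specified by $O(\log T)$ pairwise independent hash functions, yield an estimate $\hat z$. Except with negligible probability, $\max_j|\hat z_j-z_j|^2$ is at most $1/W$ times the energy of $z$ outside its $W$ largest entries.

Let $\bar U_j$ be $U_{ij}$ rounded up to $O(\log T)$ digits. Only these digits are generated, using a random polynomial of degree less than $q$ over a finite field. Except with negligible probability, all ratios $\bar U_j/U_{ij}$ are negligibly close to one.

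Let $z_j$ be the $j$th unitary Fourier coefficient of the block divided by $\bar U_j^{1/2}$. The sketch of $z$ is linear in the block, so it can be updated sample by sample.

Since $\mathbb E[1/\bar U_j]=O(\log T)$, (4) gives $\sum_j\min\{|z_j|^2,J\}\lesssim P+J$. Thus $\lesssim1+P/J$ entries exceed $\sqrt J$, and the others have energy $\lesssim P+J$. A suitable $W\lesssim1+P/J$ makes every error at most $0.1\sqrt J$.

Report $j$ when $|\hat z_j|\ge0.85\sqrt J$, with estimate $\bar U_j|\hat z_j|^2$. Drawn bins have $|z_j|\ge0.99\sqrt J$, and reported bins have $|z_j|\ge0.75\sqrt J$. All the claims follow. On the failure event, the list is truncated to the allowed size. ∎

### 7.3 Proof of Lemma 5

Let $X$ be the energy of the good tiles before the first drawn good tile, or of all good tiles if none is drawn. Tiles are drawn independently with probabilities $\min\{1,E_i/J\}$, so $\Pr(X>x)\le e^{-x/J}$. Also

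$$Y\le\beta+X+\ell\max_i\psi_{\lambda,R}(E_i),$$

which proves (a).

For (b), first suppose some $E_i\ge\bar E/4\ell\ge2\lambda$. Whether or not this tile is notched, (3) shows that it saves at least $\frac{\bar E}{32\ell}\min\{1,\frac{\bar E}{4\ell R}\}$, which suffices.

Otherwise $Y\le\min\{\bar E,\,3\bar E/4+X\}$. Since $J\le R$,

$$\bar E-\mathbb EY\ge\frac{\bar E}8\big(1-e^{-\bar E/8J}\big)\ge\frac{\bar E}{128}\min\{1,\bar E/R\}.\qquad∎$$

### 7.4 Proof of Lemma 6

We induct on the depth of the recursion. Energy bounds grow by at most the constant factor $9^D$.

For $n\le\Lambda$, the loss is at most $\min\{\|x\|^2,4B^2\Lambda\}$. So $\lambda=4c\Lambda$ and $R=\max\{\lambda,J\}$ suffice.

Now suppose the recursive calls have profile $\psi_0=\psi_{\lambda_0,R_0}$, with $4c\Lambda\le\lambda_0\lesssim\Lambda^2$ and $R_0\lesssim J$. By (2) and Lemma 3, we may charge $c$ to each notched tile and $\psi_0(E_{ij})$ to every other tile.

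Fix a parity class, which has at most $\Lambda$ blocks, and fix a bin. Let $\bar E$ be its total energy and $\Phi$ its expected total charge. We bound $\Phi$ in three ways.

*No net loss.* Condition on the first report of the bin, if there is one, and suppose $r$ hot tiles follow it. Write $p_r=\Pr(\varpi\le r)$. The expected price paid is at most $c\Lambda p_r$, which is negligible if $r=0$. If $r\ge1$, the last hot tile is notched with probability $p_{r-1}\ge p_r/2$, and notching it avoids a charge of at least $2c\Lambda$. Hence

$$\Phi\le\bar E.\tag{5}$$

*A uniform bound.* Declare the tiles that are not hot to be bad, so that we may take $\beta=8c\Lambda^2$. The hypothesis of Lemma 5 holds with $\ell=L$. Part (a) gives

$$\Phi\le R_*:=\beta+J+2LR_0+c\Lambda\lesssim J.\tag{6}$$

*A saving at moderate energy.* Put $\lambda_1=\max\{2\beta,\,8L\lambda_0,\,512c\Lambda L^2R_0/J\}\lesssim\Lambda^2$, and suppose $\bar E\ge\lambda_1$. By Lemma 4, the bin is reported with probability at most $\min\{1,2\bar E/J\}$. The expected price is thus at most $2c\Lambda(R_0/J)\min\{1,\bar E/R_0\}$, which is at most half the saving in Lemma 5(b). Hence

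$$\Phi\le\bar E-\frac{\bar E}{256L^2}\min\{1,\bar E/R_0\}.\tag{7}$$

Let $R_1=\max\{\lambda_1,256L^2R_*\}\lesssim J$ and $\psi_1=\psi_{\lambda_1,R_1}$. Then $\Phi\le\psi_1(\bar E)$ in every case:

- If $\bar E\le\lambda_1$, this is (5).
- If $\lambda_1<\bar E\le2R_*$, the saving in (7) is at least $\bar E^2/2R_1$, and (3) applies.
- If $\bar E>2R_*$, then $\psi_1(\bar E)\ge\psi_1(2R_*)\ge R_*$ by (3), and (6) applies.

It remains to return to the spectrum of $x$. Write $\bar E_{pj}$ for the total energy of bin $j$ in parity class $p$. Fix $\tau>0$, and let $g$ be the part of the $2n$-periodic Fourier expansion of $x$ on the set $S=\{l:E_l^{2n}(x)>2Q\tau\}$.

By Lemma 2, outside at most $Q|S|$ bins the tile energies of $x$ equal those of $x-g$. All windows lie within $2n$ consecutive integers, on which the zero extension of $x$ agrees with its $2n$-periodic extension. Parseval's identity therefore gives

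$$\sum_{p,j}\min\{\bar E_{pj},\tau\}\le2Q|S|\tau+\sum_{l\notin S}E_l^{2n}(x)=\sum_l\min\{E_l^{2n}(x),2Q\tau\}.$$

Averaging over $\tau\sim\mathrm{Unif}[\lambda_1,\lambda_1+R_1]$ yields the profile $\psi_{2Q\lambda_1,2QR_1}$. Each of the at most $D$ levels costs a polylogarithmic factor in $\lambda$ and $R$. Since $\psi_{\lambda,R}$ is nondecreasing in both parameters, one pair serves for all $n$.

*Memory.* At most $2^{D+2}$ instances are active at a time. Each monitors $\lesssim\Lambda(1+P/J)$ bins. The stored numbers are running sums, counters, and one state per factor of $F$.

Round them to $O(\log T)$ digits. A rounding error in a filter state is amplified by $O(1/\delta)$ in its own factor, and by at most $e$ in the later ones. All perturbations are thus negligible, and $v_t-u_t$ remains a function of the past. The bounds $2c\Lambda$ and $8c\Lambda$, used above for tiles that are hot and not hot, allow for this rounding. ∎

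### 7.5 Proof of Lemma 7

Put $s_0=s(1+1024\cdot17^{D+1}R/J)$ and $n_{\rm t}=\lceil4s_0+2q\rceil$. Since $R\lesssim J$, we have $n_{\rm t}\lesssim s$.

*Deterministic thresholds.* For a node $v$, let $E_{vj}=\sum_{i\in v}E_{ij}$. Let $\theta_v$ be the least $\theta\ge0$ for which

$$\sum_{j:\,E_{vj}>\theta}\min\{1,E_{vj}/J\}\le s_0 .$$

These thresholds depend only on the data. If $\theta_v>0$, minimality gives

$$\sum_{j:\,E_{vj}\ge\theta_v}\min\{1,E_{vj}/J\}>s_0.\tag{8}$$

For each $j$ with $E_{vj}>\theta_v$, consider the event that $E_{ij}\ge JU_{ij}/2$ for some $i\in v$. These events are $q$-wise independent, and their probabilities sum to at most $2s_0$. By (4) and Lemma 4, at most $n_{\rm t}$ such bins are reported during $v$, except with negligible probability.

When $v$ ends, the score of a candidate $j$ for its table is at most $2E_{vj}$. Hence every candidate with score above $2\theta_v$ survives at $v$.

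Call tile $(i,j)$, with $i\in v$, *$v$-bad* if $\sum_{i'\in v,\,i'\ge i}E_{i'j}\le4\theta_v$. For each bin, the $v$-bad tiles form a suffix of $v$, so their total energy is at most $4\theta_v$.

Suppose a drawn tile's bin reaches an ancestor $v$. Its score is then at least half the energy from that tile to the end of $v$. If the tile is not $v$-bad, the bin therefore survives at $v$.

*Bins in $S$.* Let $\Theta=\sum_v\theta_v$. Declare a tile bad if it is $v$-bad for some $v$. Lemma 5(a), with $\ell=1$ and $\beta=4\Theta$, shows that the bins in $S$ contribute at most

$$s(4\Theta+3R)\tag{9}$$

to the expected sum of the $\psi$ terms.

*Bins outside $S$.* Let $\Theta_h$ be the sum of $\theta_v$ over the nodes of height $h$, and choose $h$ to maximize $17^{-h}\Theta_h$. Then

$$\sum_{h'<h}\Theta_{h'}\le\Theta_h/16,\qquad\Theta\le17^{D+1}\Theta_h .$$

For $v$ of height $h$, let $\Theta_{<v}$ be the sum of the thresholds of its proper descendants. Call $v$ *rich* if $\theta_v\ge8\Theta_{<v}+8\lambda$. There are at most $J$ nodes of height $h$, so

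$$\sum_{v\text{ rich}}\theta_v\ge\Theta_h/2-8\lambda J.\tag{10}$$

Take a rich node $v$ and a bin with $E_{vj}\ge\theta_v$. Apply Lemma 5(b) to the blocks of $v$, with $\ell=1$. Declare a tile bad if it is bad for a proper descendant of $v$, so that $\beta=4\Theta_{<v}$. The expected saving, relative to $E_{vj}$, is at least

$$\frac{\theta_vJ}{128R}\min\{1,E_{vj}/J\}.$$

By (8), these savings sum over $j\notin S$ to at least

$$\frac{\theta_vJ(s_0-s)}{128R}=8\cdot17^{D+1}s\,\theta_v.$$

The rich nodes are disjoint, and no tile contributes more than its energy. By (10), the bins outside $S$ contribute at most

$$\sum_i\sum_{j\notin S}E_{ij}-4s\Theta+64\cdot17^{D+1}s\lambda J.\tag{11}$$

The terms in $\Theta$ cancel between (9) and (11). Finally, $|H_i|\le(D+1)\Lambda n_{\rm t}$, so the prices total $\lesssim sJ\Lambda$. Since $\lambda\lesssim\Lambda^2$ and $R\lesssim J$, the lemma follows. ∎

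### 7.6 Proofs of Theorems 1 and 2

**Theorem 1.** Give copy $k$ the capacity from Lemma 7 for $s=Qk_0\lesssim k$. Consider a copy with $d(\kappa)\le k\le2(1+d(\kappa))$, and take $g$ from Lemma 1.

The regular blocks have a common length. By Lemma 2, there is one set $S$ of at most $s$ bins such that $\sum_{j\notin S}E_{ij}\le\|w_i(\mathbf y-g)\|^2$ for all of them. By Lemmas 3, 6 and 7, their total expected loss exceeds the sum of these squared norms by $\lesssim kJ\Lambda^2$.

By Lemmas 2 and 6, each remaining block has expected loss at most

$$\|w_i(\mathbf y-g)\|^2+2Rs.\tag{12}$$

Clipping to $[-B,B]$ makes the squared error at most the $\rho$-loss. Using (2) and $\sum_iw_i^2=1$,

$$\mathbb E\sum_t(y_t-\hat y_t)^2-\|\mathbf y-g\|^2\lesssim kJ\Lambda^2\lesssim k\Lambda^4\sqrt{T/M}.$$

Model averaging adds $O(\log\log T)$ to the log-loss. Lemma 1 and $\Lambda^4=O(T^{\varepsilon/2})$ now give the regret bound.

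We have $P/J\lesssim T/J^2+1\lesssim M$. The block predictors and the tables therefore take $\lesssim\Lambda M$ bits. Updating or decoding a sketch takes $\lesssim b\lesssim\sqrt{TM}$ operations, and all other work takes $\lesssim\Lambda M$ operations per slot. ∎

**Theorem 2.** Use the knots of Sec. 3.5 with $\max\{4,\lceil T/M\rceil\}$ in place of $J$, so that all blocks have length $O(M)$. Omit the tournament. Pass each block to $\mathcal A$, run with $J=\Lambda^2$ and with every bin reported. This takes $\lesssim M$ bits.

The proof of Lemma 6 still applies. It used an upper bound on the probability of a report only for $\bar E\ge\lambda_1\ge\Lambda^2$, where that bound now equals one. Thus (12) holds for every block with $R\lesssim\Lambda^2$. The total excess loss is $\lesssim(1+d(\kappa))\Lambda^2T/M$.

Only the patience values remain random. The input to an instance depends only on the values at higher levels. By linearity of expectation, all instances at one level may therefore share a single value. This leaves at most $L^D\lesssim1$ outcomes. Run all of them, and average their clipped predictions with the corresponding probabilities. Convexity of the squared error preserves the bound. ∎

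### 7.7 Proof of Theorem 3

Notation in this subsection is local. Fix the seed, and cut the horizon into $p=\lfloor T/b\rfloor$ consecutive blocks $\mathbf y_i$ of length $b$, followed by a shorter remainder. Let $\sigma_i$ be the state after block $i$, let $\gamma$ be the standard normal law, and put

$$Z_i=\sum_{t\in\text{block }i}\log\frac{q_t(y_t)}{\mathcal N(y_t;0,1)},\qquad G(f)=\langle\mathbf y,f\rangle-\tfrac12\|f\|_2^2-\tfrac12\|f\|_\kappa^2 .$$

Given $\sigma_{i-1}$, the function $e^{Z_i}$ is a probability density with respect to $\gamma$. By (1), $\mathcal R(\kappa)\ge G(f)-\sum_iZ_i$.

*Reduction for random data.* Suppose $(\mathbf y,f,\kappa)$ is random and each block has marginal law $\gamma$. Put $Z_i'=\log((1-1/T)e^{Z_i}+1/T)$, so that $Z_i'\ge\max\{Z_i-2/T,-\log T\}$. Gibbs' inequality bounds $\mathbb EZ_i'$ by the mutual information $I(\sigma_{i-1};\mathbf y_i)$.

Assumption (as1) fails with probability at most $2T^{-7/2}$, and $G(f)\le\|\mathbf y\|^2/2$. Hence, for large $T$,

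$$\mathbb E\big[\mathcal R(\kappa)\mathbf 1\{\text{(as1)}\}\big]\ge\mathbb EG(f)-\sum_iI(\sigma_{i-1};\mathbf y_i)-3.\tag{13}$$

A positive lower bound in (13) that holds for every seed gives the same bound on the expected regret for some fixed admissible pair $(\mathbf y,\kappa)$.

*Kernels for (a) and (b).* Let $r=\lfloor k/2\rfloor$ and $b=2rn+1$, with $n$ chosen below. The sequences $\phi_j(t)=\sqrt{2/b}\cos(2\pi jt/b)$, for $1\le j\le rn$, are orthonormal on each block. Divide their indices into $r$ groups of size $n$.

A *pattern* is a vector $u\in\{0,\pm1\}^{rn}$ with at most one nonzero entry per group. For $\alpha\le1$, set

$$f_u=\alpha\sum_ju_j\phi_j,\qquad\kappa_u(\tau)=\frac{2\alpha^2}b\sum_{j:\,u_j\ne0}\cos(2\pi j\tau/b).$$

Then $\kappa_u(0)\le1$, $d(\kappa_u)\le2r\le k$, and $\|f_u\|_{\kappa_u}^2\le r$.

**Part (a).** Take $n=\lceil10\sqrt{TM}/r\rceil\ge20$, so that $b\le22\sqrt{TM}$. Independently for each group $a$, let its part $u_a$ of the pattern be zero with probability $1/2$. Otherwise let it be uniform on its $2n$ nonzero values.

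Write $z_{ij}=\operatorname{sign}\langle\mathbf y_i,\phi_j\rangle$. Given $u$, draw the full blocks independently with density $\prod_j(1+u_jz_{ij}/2)$ with respect to $\gamma$. Draw the remainder independently from $\gamma$. By sign symmetry, each block has marginal law $\gamma$.

For $u_j\ne0$, the variable $u_j\langle\mathbf y_i,\phi_j\rangle$ has mean $1/\sqrt{2\pi}$. Taking $\alpha=0.39$ gives

$$\mathbb EG(f_u)\ge0.039\,rp-r.\tag{14}$$

Fix a group $a$, and condition on the other groups $u_{-a}$. Let $P^w$ be the law of the states $(\sigma_1,\dots,\sigma_p)$ when $u_a=w$. For $w=\pm\mathbf e_j$, the ratio of the transition probabilities of $P^w$ and $P^0$ at step $i$ is $1\pm\bar z_{ij}/2$, where $\bar z_{ij}=\mathbb E^0[z_{ij}\mid\sigma_{\le i}]$.

Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and then Pinsker's inequality,

$$\mathrm{KL}(P^0\|P^w)\le\tfrac14\sum_i\mathbb E^0\bar z_{ij}^2\le\tfrac12\sum_iI^0(z_{ij};\sigma_{\le i}).$$

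When $u_a=0$, the signs $z_{i,a}$ of group $a$ are independent. Also $\Pr(u_a=0)=1/2$. Averaging over nonzero $w$ and over $u_{-a}$ therefore bounds this divergence by $\frac1n\sum_iI(z_{i,a};\sigma_{\le i}\mid u)$.

Given $u$, the groups of signs in block $i$ are independent of each other and of $\sigma_{<i}$. Thus $\sum_aI(z_{i,a};\sigma_{\le i}\mid u)$ is at most the entropy of $\sigma_i$, which is at most $M$.

Let $\delta_a$ be the total variation distance between $P^0$ and $P^w$, averaged in the same way. The Pinsker and Cauchy–Schwarz inequalities give

$$\sum_a\delta_a\le\sqrt{rpM/2n}\le r/20 .$$

Let $\nu_w$ be the posterior probability of $u_a=w$ given $(\sigma_{i-1},u_{-a})$. Under this conditioning, $z_{i,a}$ has density $1+\frac12\sum_j(\nu_{\mathbf e_j}-\nu_{-\mathbf e_j})z_{ij}$ with respect to uniform signs. Its divergence from uniform is at most its $\chi^2$ divergence, and so at most $\frac14\sum_{w\ne0}\nu_w^2$. Replacing $P^w$ by $P^0$,

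$$\mathbb E\sum_{w\ne0}\nu_w^2=\mathbb E\big[\nu_{u_a}\mathbf 1\{u_a\ne0\}\big]\le\frac1{2n}+\delta_a .$$

Given $u_{-a}$, the other groups' signs in block $i$ are independent of $(z_{i,a},\sigma_{i-1})$. The chain rule over groups and convexity of the divergence thus give

$$I(\sigma_{i-1};\mathbf y_i)\le\tfrac14\sum_a\Big(\frac1{2n}+\delta_a\Big)\le0.019\,r .$$

The remainder contributes no information. By (13) and (14), the regret is at least $0.02\,rp-r-3$. This proves (a) when $c_0$ is small enough.

**Part (b).** Take $n=\lceil200M/r\rceil$, so that $b\le402M$. From any state, Markov's inequality gives $\gamma(Z_i\le0.1)\ge1-e^{-0.1}$.

Proceeding block by block, we can therefore choose states $\sigma_i$ and sets $A_i\subset[-B,B]^b$ with $\gamma(A_i)\ge2^{-M}/11$ such that every block in $A_i$ has $Z_i\le0.1$ and leads from $\sigma_{i-1}$ to $\sigma_i$. The blocks may then be chosen separately from their sets.

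Talagrand's inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ [21], applied to $\nu=\gamma(\cdot\mid A_i)$, gives $\mathbb E\operatorname{dist}(\xi,A_i)\le\sqrt{6M}$ for $\xi\sim\gamma$.

Pick one uniform index $j$ in each group, and set $u_j=\operatorname{sign}\langle\xi,\phi_j\rangle$. The vector $v=\mathbb E[\sum_ju_j\phi_j\mid\xi]$ satisfies $\|v\|^2=r/n$ and $\mathbb E\langle v,\xi\rangle=r\sqrt{2/\pi}$. The support function $h_i(x)=\sup_{y\in A_i}\langle x,y\rangle$ is convex, so

$$\mathbb E\,h_i\Big(\sum_ju_j\phi_j\Big)\ge\mathbb E\,h_i(v)\ge r\sqrt{2/\pi}-\sqrt{6Mr/n}>0.6\,r .$$

Sum over $i$. There are then a single pattern $u$ and blocks $\mathbf y_i\in A_i$ with $\sum_i\langle\mathbf y_i,\sum_ju_j\phi_j\rangle\ge0.6\,rp$.

Take $\alpha=0.6$. Choose a bounded remainder that has $Z\le2$ and nonnegative inner product with $f_u$. Such remainders have $\gamma$-measure at least $1/2-e^{-2}-o(1)>0$. Then

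$$\mathcal R(\kappa_u)\ge(0.18\,r-0.1)p-r-2,$$

which proves (b) when $c_0$ is small enough.

**Part (c).** Let $\kappa(\tau)=\mathbf 1\{k\text{ divides }\tau\}$, which has rank $k$, and take $b=k$. Let $s_t$ be a uniformly random $k$-periodic sign sequence. Set $y_t=s_t|\xi_t|$ with independent standard normal $\xi_t$. Each block has marginal law $\gamma$.

For $f=0.8\,s$, we have $\mathbb EG(f)\ge0.31T-0.32k\ge0.23T$. There are at most $2T/k$ blocks, and each information term in (13) is at most $M\le k/20$. The regret is therefore at least $0.13T-3$. ∎
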